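# A short proof of the reduced-dimension linear fusion filter for $\mathbb T$-proper systems with multiple packet dropouts, with a corrected $\mathbb T_2$ condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the centralized fusion filter of Fernández-Alcalá, Jiménez-López, Le Bihan and Cheong Took for tessarine systems with correlated white noises and independent Bernoulli packet dropouts. The dropouts are absorbed into an additive noise before any estimation is done. When the dynamics and the arrival probabilities have the $\mathbb T_k$ structure, $k=1,2$, this leaves an ordinary model of reduced dimension. One orthogonality check then gives the filter, the predictor and both error covariances. Properness of the initial state and noises is used only to identify the result with the widely linear filter. For $k=2$, the original statement pairs the probabilities incorrectly: we give a counterexample and prove the statement with two indices interchanged.

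**Keywords:** centralized fusion; packet dropouts; tessarines; $\mathbb T_k$-properness; Kalman filter.

## 1. Introduction

A fusion center that collects measurements over an unreliable network must estimate the state even when some packets never arrive. A common policy is to hold the last value received. Optimal linear estimators for real-valued systems under this policy can be found in [1–3].

For four-dimensional signals, the tessarine algebra allows smaller estimators. Under the symmetry conditions known as $\mathbb T_1$- and $\mathbb T_2$-properness, the widely linear (WL) estimator needs only one or two of the four conjugates of the data [4,5]. Fusion algorithms of this kind were obtained in [6,7] for delayed and missing measurements.

Fernández-Alcalá et al. [8, Theorem 1] gave the corresponding linear least-mean-squares (LLMS) filter for multiple packet dropouts. Their proof is the only earlier one we know. It starts from the tessarine innovation expansion of [4], derives recursions for the fully augmented state, and then reduces each recursion by properness. The joint properness of the state and the observations comes from [8, Proposition 1], which is stated there without proof.

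This paper reduces the *model*, once, instead of reducing each recursion. Under the noise and independence assumptions of Section 3, its contributions are:

1. a short proof of the filter which needs the $\mathbb T_k$ structure only in the dynamics and the arrival probabilities, and allows singular innovation covariances;
2. a proof by symmetry that the filter is WL optimal when the initial state and noises are also $\mathbb T_k$-proper;
3. a correction for $k=2$, where the statement printed in [8] is false unless the indices $\eta$ and $\eta'$ of the probabilities are interchanged.

The ingredients have precedents. Converting random coefficients into additive noise is a classical device [9,10], and the same centering appears in [8] inside the computation of the innovation covariance. The orthogonality argument is Kalman's [11,12]. The view of properness as invariance is developed for quaternions in [13]. None of these works is needed to check the proofs.

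Section 2 collects the tessarine notions. Section 3 states the model, and Section 4 states the theorem, whose proof is in Appendix A. Section 5 contains the counterexample, and Section 6 compares the two proofs.

### 1.1. Notations

The superscripts $\mathsf T$ and $\mathsf H$ denote transpose and $*$-conjugate transpose. We write $\circ$ and $\otimes$ for the Hadamard and Kronecker products, and $1_R$ for the real column of $R$ ones. All random vectors have finite second moments. We put $\langle a,b\rangle=E[ab^{\mathsf H}]$ and write $a\perp b$ when this matrix is zero. Two vectors are *uncorrelated* if every real component of one is uncorrelated with every real component of the other.

## 2. Definitions and Preliminaries

**Definition 1.** The tessarines $\mathbb T$ form the commutative real algebra with basis $1,\eta,\eta',\eta''=\eta\eta'$, where $\eta^2=-1$ and $\eta'^2=1$. The conjugates of $a=a_r+\eta a_\eta+\eta'a_{\eta'}+\eta''a_{\eta''}\in\mathbb T^n$ are given by

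$$
\begin{bmatrix}a\\a^*\\a^\eta\\a^{\eta''}\end{bmatrix}=(\mathcal A\otimes I_n)\,a^r,\qquad
\mathcal A=\begin{bmatrix}1&\eta&\eta'&\eta''\\1&-\eta&\eta'&-\eta''\\1&\eta&-\eta'&-\eta''\\1&-\eta&-\eta'&\eta''\end{bmatrix},\qquad
a^r=\begin{bmatrix}a_r\\a_\eta\\a_{\eta'}\\a_{\eta''}\end{bmatrix}.
$$

For $k=1,2,4$, the vector $a_k$ consists of the first $k$ blocks on the left. Thus $a_1=a$, and $a_4$ is the augmented vector.

The three conjugations are involutive automorphisms, and any two compose to the third. The matrix $\frac12\mathcal A$ is unitary.

A *stacked* vector has $R$ blocks in $\mathbb T^n$, one per sensor, and its $a^r$ and $a_k$ are formed block by block. Then $a_k=2\Upsilon_ka^r$, where $\Upsilon_k=I_R\otimes\frac12\mathcal B_k\otimes I_n$ and $\mathcal B_k$ consists of the first $k$ rows of $\mathcal A$. With $\Upsilon=\Upsilon_4$ and $M(a,b)=4E[a^rb^{r\mathsf T}]$, we have

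$$
\langle a_k,b_k\rangle=\Upsilon_kM(a,b)\Upsilon_k^{\mathsf H},\qquad M(a,b)=\Upsilon^{\mathsf H}\langle a_4,b_4\rangle\Upsilon. \tag{1}
$$

**Definition 2.** Two random vectors $a,b$ are *cross $\mathbb T_k$-proper* if $a\perp b^\sigma$ for each conjugation $\sigma$ omitted from $b_k$. These are $\sigma=*,\eta,\eta''$ for $k=1$, and $\sigma=\eta,\eta''$ for $k=2$. A family is *jointly $\mathbb T_k$-proper* if this holds for any two of its members, equal or not.

**Definition 3.** The product $\star$ is defined by $(a\star b)^r=a^r\circ b^r$. Its unit, whose real components all equal one, is denoted by $\mathbf 1$.

If $(\alpha,\beta)$ is independent of $(a,b)$, then, entry by entry,

$$
M(\alpha\star a,\beta\star b)=\Lambda_{\alpha,\beta}\circ M(a,b),\qquad \Lambda_{\alpha,\beta}=E[\alpha^r\beta^{r\mathsf T}]. \tag{2}
$$

The *LLMS estimator* of $a$ from $b$ is the vector $Kb$, with $K$ a deterministic tessarine matrix, that minimizes $E\|(a-Kb)^r\|^2$. The orthogonality principle for tessarines (cf. [4]) is a case of the real one.

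**Lemma 1.** *The LLMS estimator exists, is almost surely unique, and is characterized by $a-Kb\perp b$.*

*Proof.* The vectors $Kb$ form a finite-dimensional real subspace for the inner product $E[d^{r\mathsf T}c^r]=\operatorname{Re}\operatorname{tr}\langle d,c\rangle$. A vector $d$ is orthogonal to this subspace exactly when $\operatorname{Re}\operatorname{tr}(\langle d,b\rangle K^{\mathsf H})=0$ for all $K$. The choice $K=\langle d,b\rangle$ shows that this means $d\perp b$. ∎

The next lemma serves only for the comparison with WL estimation. Let $U_1=\{\eta,\eta'\}$ and $U_2=\{\eta'\}$.

**Lemma 2.** *For $k=1,2$, the vectors $a,b$ are cross $\mathbb T_k$-proper if and only if $M(\nu a,\nu b)=M(a,b)$ for every $\nu\in U_k$.*

*Proof.* Every block of $\langle a_4,b_4\rangle$ is a conjugate of one of the four matrices $\langle a,b^\sigma\rangle$, $\sigma=\mathrm{id},*,\eta,\eta''$. So these four matrices and $M(a,b)$ determine each other. Replacing $(a,b)$ by $(\nu a,\nu b)$ multiplies $\langle a,b^\sigma\rangle$ by $\nu(\nu^\sigma)^*=\pm1$. For $\nu=\eta'$ the sign is negative exactly when $\sigma=\eta,\eta''$. For $\nu=\eta$ it is negative exactly when $\sigma=*,\eta''$. ∎

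## 3. Problem formulation

The state $x(t)\in\mathbb T^n$ obeys

$$
x(t+1)=F_1(t)x(t)+F_2(t)x^*(t)+F_3(t)x^\eta(t)+F_4(t)x^{\eta''}(t)+u(t),\qquad t\ge0, \tag{3}
$$

with deterministic matrices $F_j(t)$. The stacked output of the $R$ sensors is $z(t)=1_R\otimes x(t)+v(t)$, and the fusion center holds

$$
y(t)=\gamma(t)\star z(t)+(\mathbf 1-\gamma(t))\star y(t-1),\qquad t\ge1. \tag{4}
$$

We set $y(0)=0$ and $\gamma(1)=\mathbf 1$, which expresses the initial condition $y(1)=z(1)$ of [8]. Let $p(t)=E[\gamma(t)]$. The hypotheses are as follows.

* **(H1)** The vectors $x(0)$, $u(0)$ and the pairs $(u(t),v(t))$, $t\ge1$, have zero mean and are mutually uncorrelated. Correlation within a pair is arbitrary.
* **(H2)** The real components of all the $\gamma(t)$ are mutually independent Bernoulli variables. Their family is independent of the family $\xi=(x(0),u(\cdot),v(\cdot))$.
* **(H3)** At every time:
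  * for $k=1$, $F_2=F_3=F_4=0$ and $p_r=p_\eta=p_{\eta'}=p_{\eta''}$;
  * for $k=2$, $F_3=F_4=0$, $p_r=p_{\eta'}$ and $p_\eta=p_{\eta''}$;
  * for $k=4$, nothing is required.
* **(H4)** The family $\xi$ is jointly $\mathbb T_k$-proper.

The probabilities may vary with the sensor, the state coordinate and the time. From now on, an omitted time argument is $t$. Put

$$
Q_k=\langle u_k,u_k\rangle,\qquad S_k=\langle u_k,v_k\rangle,\qquad \vec R=\langle v_4,v_4\rangle,\qquad \mathcal C_k=1_R\otimes I_{kn}.
$$

Let $\Phi_k$ be the leading $kn\times kn$ block of

$$
\Phi_4=\begin{bmatrix}F_1&F_2&F_3&F_4\\F_2^*&F_1^*&F_4^*&F_3^*\\F_3^\eta&F_4^\eta&F_1^\eta&F_2^\eta\\F_4^{\eta''}&F_3^{\eta''}&F_2^{\eta''}&F_1^{\eta''}\end{bmatrix}.
$$

Let $\Pi_4=\Upsilon\operatorname{diag}(p^r)\Upsilon^{\mathsf H}$. For $k=1,2$, let $\Pi_k$ be block diagonal, with the block of sensor $i$ equal to

$$
\Pi_1^{(i)}=\operatorname{diag}(p_r^{(i)}),\qquad
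\Pi_2^{(i)}=\frac12\begin{bmatrix}\operatorname{diag}(p_r^{(i)}+p_\eta^{(i)})&\operatorname{diag}(p_r^{(i)}-p_\eta^{(i)})\\ \operatorname{diag}(p_r^{(i)}-p_\eta^{(i)})&\operatorname{diag}(p_r^{(i)}+p_\eta^{(i)})\end{bmatrix}. \tag{5}
$$

Each $\Pi_k$ is Hermitian. The whole reduction of dimension lies in two consequences of (H3):

$$
x_k(t+1)=\Phi_kx_k+u_k,\qquad (p\star a)_k=\Pi_ka_k\quad\text{for every stacked }a. \tag{6}
$$

The first follows by conjugating (3). The second is immediate for $k=1,4$. For $k=2$, it is the identity $p\star a=\frac12p_r\circ(a+a^*)+\frac12p_\eta\circ(a-a^*)$ together with its $*$-conjugate.

**Remark 1.** For $k=2$, the condition printed in [8] is $p_r=p_\eta$, $p_{\eta'}=p_{\eta''}$, and its version of (5) has $p_{\eta'}$ in place of $p_\eta$. Section 5 shows that the theorem fails in that form. The two versions agree when all four probabilities coincide. Apart from this correction, the assumptions of [8] imply (H1)–(H4), with its independence assumptions read, as usual, as mutual independence.

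**Proposition 1.** *Let $k\in\{1,2\}$. Under (H1)–(H4), the family of all the $x(t)$ and $y(t)$ is jointly $\mathbb T_k$-proper.*

*Proof.* Fix $\nu\in U_k$. Multiplication by $\nu$ permutes real components up to sign: $\eta'$ exchanges $r\leftrightarrow\eta'$ and $\eta\leftrightarrow\eta''$, while $\eta$ exchanges $r\leftrightarrow\eta$ and $\eta'\leftrightarrow\eta''$. Hence $\nu(\gamma\star a)=\tilde\gamma\star(\nu a)$, where $\tilde\gamma$ is $\gamma$ permuted in the same way without signs. By (H3), multiplication by $\nu$ also commutes with the dynamics. Therefore $(\nu x,\nu y)$ solves (3)–(4) with inputs $(\nu\xi,\tilde\gamma)$.

For fixed $\gamma$, the solution is real-linear in $\xi$. By independence, its second moments thus depend only on the law of $\gamma$ and the second moments of $\xi$. The substitution preserves the former by (H2)–(H3), and the latter by (H4) and Lemma 2. So $(\nu x,\nu y)$ and $(x,y)$ have the same second moments, and Lemma 2 applies. ∎

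## 4. $\mathbb T_k$-proper centralized fusion filtering estimation

Let $\hat x_k(t|l)$ be the LLMS estimator of $x_k(t)$ from $y_k(1),\dots,y_k(l)$, and let $P_k(t|l)$ be the pseudo covariance $\langle\cdot,\cdot\rangle$ of its error. The fusion filter $\hat x^{\mathbb T_k}(t|t)$ consists of the first $n$ entries of $\hat x_k(t|t)$. Its error pseudo covariance $P^{\mathbb T_k}(t|t)$ is the leading $n\times n$ block of $P_k(t|t)$. The case $k=4$ is the WL filter, which is optimal among all real-linear estimators because $y^r=\frac12\Upsilon^{\mathsf H}y_4$.

**Theorem 1.** *Let $k\in\{1,2,4\}$ and assume (H1)–(H3).*

**(a)** *For $t\ge1$, starting from $\hat x_k(1|0)=0$,*

$$
\hat x_k(t|t)=\hat x_k(t|t-1)+L_k\varepsilon_k, \tag{7}
$$

$$
\hat x_k(t+1|t)=\Phi_k\hat x_k(t|t)+H_k\varepsilon_k, \tag{8}
$$

$$
\varepsilon_k=y_k(t)-\Pi_k\mathcal C_k\hat x_k(t|t-1)-(I-\Pi_k)y_k(t-1). \tag{9}
$$

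*The gains are any solutions of the following equations, which are always solvable:*

$$
L_k\Omega_k=\Theta_k,\qquad H_k\Omega_k=S_k\Pi_k. \tag{10}
$$

*Here*

$$
\Theta_k=P_k(t|t-1)\mathcal C_k^{\mathsf T}\Pi_k,\qquad \Omega_k=W_k+\Pi_k\mathcal C_kP_k(t|t-1)\mathcal C_k^{\mathsf T}\Pi_k, \tag{11}
$$

$$
W_k=\Upsilon_k\Big\{\operatorname{Cov}(\gamma^r)\circ(\Psi_1-\Psi_2-\Psi_2^{\mathsf H}+\Psi_3)+\Lambda_{\gamma,\gamma}\circ(\Upsilon^{\mathsf H}\vec R\Upsilon)\Big\}\Upsilon_k^{\mathsf H}, \tag{12}
$$

*with*

$$
\Psi_1=\Upsilon^{\mathsf H}\mathcal C_4\Gamma_x(t)\mathcal C_4^{\mathsf T}\Upsilon,\qquad
\Psi_2=\Upsilon^{\mathsf H}\mathcal C_4G(t)\Upsilon,\qquad
\Psi_3=\Upsilon^{\mathsf H}\Gamma_y(t-1)\Upsilon .
$$

*The auxiliary matrices start from $\Gamma_x(0)=\langle x_4(0),x_4(0)\rangle$, $G(1)=0$, $\Gamma_y(0)=0$, and satisfy*

$$
\Gamma_x(t)=\Phi_4(t-1)\Gamma_x(t-1)\Phi_4^{\mathsf H}(t-1)+Q_4(t-1), \tag{13}
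$$

$$
\Gamma_{xy}(t)=\Gamma_x(t)\mathcal C_4^{\mathsf T}\Pi_4+G(t)(I-\Pi_4),\qquad G(t+1)=\Phi_4\Gamma_{xy}(t)+S_4\Pi_4, \tag{14}
$$

$$
\begin{aligned}
\Gamma_y(t)=\Upsilon\Big\{&\Lambda_{\gamma,\gamma}\circ(\Psi_1+\Upsilon^{\mathsf H}\vec R\Upsilon)+\Lambda_{\gamma,\mathbf 1-\gamma}\circ\Psi_2\\
&+\Lambda_{\gamma,\mathbf 1-\gamma}^{\mathsf T}\circ\Psi_2^{\mathsf H}+\Lambda_{\mathbf 1-\gamma,\mathbf 1-\gamma}\circ\Psi_3\Big\}\Upsilon^{\mathsf H}.
\end{aligned} \tag{15}
$$

*Finally, $P_k(1|0)$ is the leading $kn\times kn$ block $D_k(1)$ of $\Gamma_x(1)$, and*

$$
P_k(t|t)=P_k(t|t-1)-L_k\Theta_k^{\mathsf H}, \tag{16}
$$

$$
P_k(t+1|t)=\Phi_kP_k(t|t)\Phi_k^{\mathsf H}-\Phi_k\Theta_kH_k^{\mathsf H}-H_k\Theta_k^{\mathsf H}\Phi_k^{\mathsf H}-H_k\Omega_kH_k^{\mathsf H}+Q_k. \tag{17}
$$

**(b)** *If $k\in\{1,2\}$ and (H4) also holds, then $\hat x^{\mathbb T_k}(t|t)$ equals the WL filter.*

**Remark 2.** When $\Omega_k$ is invertible, (10) gives $L_k=\Theta_k\Omega_k^{-1}$ and $H_k=S_k\Pi_k\Omega_k^{-1}$. Part (a) for $k=1,2$ is then [8, Theorem 1], corrected as in Remark 1. Since $\Pi_k(1)=I$, the initial values listed there are the case $t=1$ of the formulas above:

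$$
\varepsilon_k(1)=y_k(1),\qquad \Theta_k(1)=1_R^{\mathsf T}\otimes D_k(1),
$$

$$
\Gamma_{xy}(1)=\Gamma_x(1)\mathcal C_4^{\mathsf T},\qquad \Gamma_y(1)=\mathcal C_4\Gamma_x(1)\mathcal C_4^{\mathsf T}+\vec R(1).
$$

The values $\hat x_k(0|0)=0$ and $P_k(0|0)=\langle x_k(0),x_k(0)\rangle$ hold by definition. Part (b) is the equivalence asserted in [8, Remark 6].

## 5. Numerical Example

Both examples can be checked by hand. Take $n=R=1$, $k=2$, $x(0)=0$ and all $F_j=0$. Let all real components of the noises be independent with zero mean and unit variance, so that (H1) and (H4) hold. Then $\hat x_2(2|1)=0$ and $P_2(2|1)=4I_2$, and the zero estimator of $x(2)$ has mean squared error $4$. We work at $t=2$ and write

$$
N=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}=N^2 .
$$

### 5.1. Example 1: the printed pairing

Let $p_r=p_\eta=1$ and $p_{\eta'}=p_{\eta''}=0$. All the $\mathbb T_2$ conditions printed in [8] hold. The formulas printed there give $\Pi_2=N$ and $\Theta_2=4N$, together with the invertible matrix

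$$
\Omega_2=\mathcal B_2\operatorname{diag}(1,1,0,0)\mathcal B_2^{\mathsf H}+4N=2I_2+4N.
$$

Hence $L_2=\frac23N$, and the output is $\frac23Ny_2(2)$. Its first entry is

$$
\tfrac13\big(y(2)+y^*(2)\big)=\tfrac23\big(z_r(2)+\eta'z_{\eta'}(1)\big).
$$

Summing over the four real components, its mean squared error is

$$
\tfrac59+1+\tfrac{17}9+1=\tfrac{40}9>4.
$$

The output is worse than the zero estimator, so it is not an LLMS estimator. By continuity, the failure persists for nearby probabilities in $(0,1)$ with the same pairing. For such systems, Theorem 1 with $k=4$ gives the optimal linear filter.

### 5.2. Example 2: the corrected pairing

Let $p_r=p_{\eta'}=1$ and $p_\eta=p_{\eta''}=0$. Now $\Pi_2=N$, $\Theta_2=4N$, and $\Omega_2=8N$ is singular. The gain $L_2=\frac12N$ solves (10) and gives

$$
\hat x^{\mathbb T_2}(2|2)=\tfrac12\big(z_r(2)+\eta'z_{\eta'}(2)\big),\qquad P^{\mathbb T_2}(2|2)=3.
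$$

Each received component contributes error $\frac12$, and each lost component contributes $1$.

## 6. Discussion

The proof in Appendix A is simpler than that of [8] in three respects.

First, the dimension is reduced once, in (6). In [8], the filter, the predictor, the innovation, $\Theta_k$ and the two error covariances are each derived in augmented form and then reduced by an appeal to properness. Here part (a) uses neither properness nor Proposition 1.

Second, the dropouts enter the estimation step only through one additive noise. The innovation is a sum of two orthogonal terms, which replaces the six-term expansion of its covariance.

Third, the prediction error and the state noise are projected together. One residual gives (7), (8), (16) and (17), with no innovation expansion and no matrix inversion.

Properness serves only to show that the omitted conjugates cannot improve the estimate. The symmetry behind this also explains the correction: multiplication by $\eta'$ exchanges the components $r$ and $\eta'$, so it is their arrival probabilities that must be paired.

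## Appendix A. Proof of Theorem 1

Fix $t\ge1$ and write $s=1_R\otimes x(t)$ and $y^-=y(t-1)$. Call a vector *prior* if it is a deterministic real-linear function of $x(t),y(1),\dots,y(t-1)$. Such a vector is real-linear in $x(0)$ and the noises before time $t$, with coefficients depending only on $\gamma(1),\dots,\gamma(t-1)$. So (H1) and (H2) give two facts:

* $u$ and $v$ are uncorrelated with every prior vector;
* $\gamma$ is independent of $u$, $v$ and the prior vectors taken together.

**Step 1: the dropouts become additive noise.** Put

$$
w=(\gamma-p)\star(s-y^-)+\gamma\star v .
$$

Then (4) reads $y=p\star s+(\mathbf 1-p)\star y^-+w$. By (6),

$$
y_k=\Pi_k\mathcal C_kx_k+(I-\Pi_k)y_k^-+w_k. \tag{A1}
$$

Averaging over $\gamma$ turns $w$ into $p\star v$, and hence $w_k$ into $\Pi_kv_k$. Therefore

$$
a\perp w_k\ \text{ for every prior }a,\qquad \langle u_k,w_k\rangle=S_k\Pi_k. \tag{A2}
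$$

Both statements also hold with $4$ in place of $k$, since (H3) is then empty.

**Step 2: $W_k$ is the pseudo covariance of $w_k$.** By (6), the matrix $\langle x_4,x_4\rangle$ obeys (13), so it equals $\Gamma_x(t)$. By (A1) and (A2),

$$
\langle x_4,y_4\rangle=\Gamma_x(t)\mathcal C_4^{\mathsf T}\Pi_4+\langle x_4,y_4^-\rangle(I-\Pi_4),\qquad
\langle x_4(t+1),y_4\rangle=\Phi_4\langle x_4,y_4\rangle+S_4\Pi_4 .
$$

These are the recursions (14), and $y(0)=0$, so $G(t)=\langle x_4,y_4^-\rangle$. By (1), $\Psi_1=M(s,s)$ and $\Psi_2=M(s,y^-)$.

Rule (2), applied to $y=\gamma\star(s+v)+(\mathbf 1-\gamma)\star y^-$, shows that $\langle y_4,y_4\rangle$ obeys (15). Hence $\Psi_3=M(y^-,y^-)$. Applied to $w$, the same rule gives

$$
M(w,w)=\operatorname{Cov}(\gamma^r)\circ M(s-y^-,s-y^-)+\Lambda_{\gamma,\gamma}\circ M(v,v).
$$

In both applications, the terms pairing $v$ with $s$ or $y^-$ vanish because $s$ and $y^-$ are prior. By (1) and (12), $\langle w_k,w_k\rangle=W_k$.

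**Step 3: one projection.** We take the recursions of the theorem as definitions and check that they give the LLMS estimators. Let $Y$ be the column formed by $y_k(1),\dots,y_k(t-1)$, and let $e=x_k-\hat x_k(t|t-1)$. Assume inductively that

$$
\hat x_k(t|t-1)\text{ is }\mathbb T\text{-linear in }Y,\qquad e\perp Y,\qquad \langle e,e\rangle=P_k(t|t-1).
$$

This holds for $t=1$, when $Y$ is empty and $e=x_k(1)$. By (9) and (A1),

$$
\varepsilon_k=\Pi_k\mathcal C_ke+w_k .
$$

Since $e$ and $Y$ are prior, (A2) and Step 2 show that $u_k$ and $\varepsilon_k$ are orthogonal to $Y$, that $e\perp u_k$, and that

$$
\langle\varepsilon_k,\varepsilon_k\rangle=\Omega_k,\qquad \langle e,\varepsilon_k\rangle=\Theta_k,\qquad \langle u_k,\varepsilon_k\rangle=S_k\Pi_k .
$$

Thus (10) says precisely that the residual

$$
d=\begin{bmatrix}e\\u_k\end{bmatrix}-\begin{bmatrix}L_k\\H_k\end{bmatrix}\varepsilon_k
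$$

is orthogonal to $\varepsilon_k$. By Lemma 1, such gains exist. We also have $d\perp Y$. Since $y_k-\varepsilon_k$ is $\mathbb T$-linear in $Y$, it follows that $d$ is orthogonal to all of $y_k(1),\dots,y_k(t)$.

By (6)–(8),

$$
x_k-\hat x_k(t|t)=[\,I\ \ 0\,]\,d,\qquad x_k(t+1)-\hat x_k(t+1|t)=[\,\Phi_k\ \ I\,]\,d. \tag{A3}
$$

Both estimates are $\mathbb T$-linear in $y_k(1),\dots,y_k(t)$, so by Lemma 1 they are the LLMS estimators. Finally, $d\perp\varepsilon_k$ and (10) give

$$
\langle d,d\rangle=\begin{bmatrix}P_k(t|t-1)-L_k\Theta_k^{\mathsf H}&-\Theta_kH_k^{\mathsf H}\\-H_k\Theta_k^{\mathsf H}&Q_k-H_k\Omega_kH_k^{\mathsf H}\end{bmatrix}.
$$

By (A3), the two error pseudo covariances are (16) and (17). This closes the induction and proves (a).

**Part (b).** Let $\sigma$ be an omitted conjugation and let $l\le t$. By Proposition 1, $x(t),y(1),\dots,y(t)$ are orthogonal to $y^\sigma(l)$. For $k=2$, so are their $*$-conjugates, because composition with $*$ exchanges the two omitted conjugations. The filtering error is a $\mathbb T$-linear combination of these vectors, so it is orthogonal to $y^\sigma(l)$. By (a), it is also orthogonal to $y_k(l)$, and hence to all of $y_4(l)$. Lemma 1 identifies the filter with the WL filter. ∎
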